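\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PB}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\sA}{\mathsf A}
\newcommand{\sB}{\mathsf B}
\newcommand{\one}{\mathbf 1}
\newcommand{\supp}{\operatorname{supp}}

\title{The Exact Almost-Sure Gaussian Approximation Error\\ of Averaged Stochastic Approximation}
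\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how closely the averaged iterates of stochastic approximation (SA) with step sizes $\eta_0t^{-a}$ can be coupled, almost surely, with a mean of i.i.d.\ Gaussian vectors. In every dimension the smallest error has exact order $t^{a/2-1}\sqrt{\log t}$. We find the best constant over all couplings, construct a coupling that attains it, and give the necessary and sufficient moment condition. We also find the optimal rates under fewer moments. The nonlinearity of the problem affects neither the rate nor the constant. As a result, smooth nonlinear problems admit errors of order $t^{-3/4+\epsilon}$, beyond the barrier $t^{-2/3}$ met in earlier work. As an application we obtain confidence sequences with asymptotically exact time-uniform coverage under $2+\epsilon$ moments.
\end{abstract}

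\section{Introduction}

A confidence region that is inspected after every observation needs a guarantee that holds at all times simultaneously. \citet{ws24} showed how to obtain such guarantees asymptotically from a strong approximation, that is, from a coupling under which the whole trajectory of an estimator stays close to a Gaussian sample mean.

\citet{xie24} brought this approach to stochastic approximation (SA). Suppose that the step sizes are $\eta_0t^{-a}$ with $1/2<a<1$, that the noise has $q>2$ moments, and that the mean field on $\R^d$ is linear up to a remainder of order $1+\lambda$. Their Theorem 3.1 represents the averaged iterate as
\[
\bar x_t-x^*=\frac1t\sum_{j=1}^tZ_j+e_t
\]
with i.i.d.\ Gaussian $Z_j$. Up to logarithmic factors, it gives the almost-sure bound
\begin{equation}\label{eq:old}
|e_t|\lesssim t^{-\frac{a(1+\lambda)}2}+t^{\frac a2+\frac1q-1}+t^{-\frac12-\frac{q-2}{c_dq}},\qquad c_1=4,\quad c_d=50d\ \ (d\ge2).
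\end{equation}
Even with $\lambda=1$, all moments finite and the best choice of $a$, this is no better than $t^{-2/3}$ for a scalar nonlinear problem. For $d\ge2$ it is no better than $t^{-1/2-1/(50d)}$.

Our aim is to find the smallest possible $e_t$. When $a(1+\lambda)>1$ and the noise has $2/a$ moments, we prove that
\[
\min_{\text{couplings}}\ \limsup_{t\to\infty}\frac{|e_t|}{t^{a/2-1}\sqrt{\log t}}=\kappa\,\sqrt{\frac{2(1-a)}{\eta_0}}\qquad\text{a.s.}
\]
The constant $\kappa\in(0,\infty)$ is given by a variational formula. It depends only on the Jacobian and the noise covariance at $x^*$.

\subsection{Our Contributions}

\begin{enumerate}[(i)]
\item We determine the optimal rate, the optimal constant and the exact moment condition for the almost-sure Gaussian approximation (Theorem \ref{thm:main}). The first and third terms of \eqref{eq:old} disappear. In the second, the product of $t^{a/2}$ and $t^{1/q}$ becomes their maximum. The lower bounds hold for every model satisfying our assumptions and for every coupling.
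\item We show that the condition $a(1+\lambda)>1$ cannot be relaxed (Section \ref{sec:rate}), and we optimize over the step size (Section \ref{sec:opt}).
\item We obtain confidence sequences whose limiting time-uniform coverage is exactly $1-\alpha$, under any moment of order $q>2$ (Section \ref{sec:cs}). The coverage theorem of \citet{xie24} is conservative and needs $q>2/(1-a)>4$.
\end{enumerate}

Two constructions drive the proof. The first absorbs the nonlinear remainder into the noise without changing the law of the noise. The second is an optimal coupling of an integrated Ornstein--Uhlenbeck process with a Brownian motion.

\subsection{Related Work}

\paragraph{Gaussian approximation for stochastic approximation.}
Asymptotic normality of the average is due to \citet{pj92}, and its almost-sure efficiency was studied by \citet{pel00}. After \citet{xie24}, the closest work is \citet{llz26}, which bounds the Prokhorov distance between scalar projections of the partial-sum path and Brownian motion. That paper identifies smoothing by the recursion as an obstruction, with a lower bound in a scalar Gaussian model that corresponds to our order $t^{a/2-1}\sqrt{\log t}$. It also shows that nonlinearity is a separate obstruction in that distance, and its optimized rate corresponds to $t^{-2/3}$. \citet{zx26} prove a bias lower bound in Wasserstein distance. \citet{bkw25} and \citet{blw26} pass a strong approximation of the noise through the linearized recursion, as we also do. Their sharpest bounds hold in probability and have a Gaussian autoregression as the target, instead of an i.i.d.\ sum.

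\paragraph{Couplings.}
For i.i.d.\ sums we rely on the multivariate versions of the theorem of \citet{kmt76} due to \citet{ein87} and \citet{gz10}. Bounding a coupling error from below by comparing large increments is an idea associated with \citet{er70}. Our treatment of the nonlinear remainder combines a likelihood-ratio argument in the style of \citet{kak48} with the exact coupling theorem of \citet{gol79}. Cutting a sequence at random markers and matching the pieces between them is borrowed from \citet{ks79}.

\paragraph{Anytime-valid inference.}
See \citet{how21} for nonasymptotic confidence sequences. The delayed-start boundary of Section \ref{sec:cs} comes from \citet{rs70}, and such boundaries were used for asymptotic inference by \citet{bkl22} and \citet{ws24}. \citet{gl26} treat nonstationary time series. They also point out that for a boundary that does not depend on the starting time, the limiting coverage can trivially equal one.

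\section{Problem Setup}

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d., let $g(x)=\E G(x,\xi)$ for $x\in\R^d$, and let $g(x^*)=0$. From a starting point $x_0$ independent of the data, define
\[
x_t=x_{t-1}-\eta_tG(x_{t-1},\xi_t),\qquad \bar x_t=\frac1t\sum_{j=1}^tx_j,\qquad \cF_t=\sigma(x_0,\xi_1,\dots,\xi_t).
\]
We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, and $\|\cdot\|_p$ for the norm of $L^p(\R;\R^d)$.

\begin{assumption}[Convergence]\label{a:conv}
$x_t\to x^*$ almost surely.
\end{assumption}

\begin{assumption}[Local linearity]\label{a:lin}
There are $\lambda\in(0,1]$, $L_0,\delta_0>0$ and a matrix $H$ whose eigenvalues have positive real parts such that $|g(x)-H(x-x^*)|\le L_0|x-x^*|^{1+\lambda}$ whenever $|x-x^*|\le\delta_0$.
\end{assumption}

\begin{assumption}[Noise]\label{a:noise}
The vector $\eps=-G(x^*,\xi)$ has a finite, positive definite covariance $S$. Moreover, $\E|G(x,\xi)-G(x^*,\xi)|^2\le L_0|x-x^*|^{2\lambda}$ whenever $|x-x^*|\le\delta_0$.
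\end{assumption}

\begin{assumption}[Step size]\label{a:step}
$\eta_t=\eta_0t^{-a}$, where $\eta_0>0$ and $1/(1+\lambda)<a<1$.
\end{assumption}

\begin{remark}
\citet{xie24} derive Assumption \ref{a:conv} from a Lyapunov condition, and their global mean-square Lipschitz condition implies the H\"older condition in Assumption \ref{a:noise}. For linear or twice differentiable $g$ with mean-square Lipschitz noise, one can take $\lambda=1$ and any $a\in(1/2,1)$. For nonlinear problems with $a(1+\lambda)\le1$, the bound \eqref{eq:old} is at least of order $t^{-1/2}$. So Assumption \ref{a:step} covers the whole range in which that bound is informative.
\end{remark}

\section{Almost-Sure Gaussian Approximation}

Put $\Sigma=H^{-1}S^{1/2}$ and $V=\Sigma\Sigma^\top$. A \emph{Gaussian coupling} is a sequence of i.i.d.\ $N(0,V)$ vectors $Z_1,Z_2,\dots$ on an extension of the probability space. We measure its error on the scale of sums:
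\[
D_t=t(\bar x_t-x^*)-\sum_{j=1}^tZ_j,\qquad b_t=\sqrt{\frac{2(1-a)}{\eta_0}\,t^a\log t}.
\]
For $F\colon\R\to\R^d$, let $\cK F(u)=S^{1/2}\int_0^\infty e^{-vH^\top}F(u+v)\,dv$, and define
\begin{equation}\label{eq:kappa}
\kappa=\sup\Big\{\big|\,\|\Sigma^\top F\|_2-\|\cK F\|_2\big|\ :\ F\text{ Lipschitz with compact support},\ \|F'\|_1\le1\Big\}.
\end{equation}
Proposition \ref{prop:kappa} shows that $0<\kappa<\infty$. The following theorem is proved in Appendix \ref{app:main}.

\begin{theorem}[Exact Gaussian approximation]\label{thm:main}
Let Assumptions \ref{a:conv}--\ref{a:step} hold.
\begin{enumerate}[(i)]
\item Suppose that
\begin{equation}\label{eq:mom}
\E\bigg[\Big(\frac{|\eps|^2}{\log(e+|\eps|)}\Big)^{1/a}\bigg]<\infty.
\end{equation}
Then every Gaussian coupling satisfies $\limsup_t|D_t|/b_t\ge\kappa$ a.s., and some Gaussian coupling satisfies
\[
\limsup_{t\to\infty}\frac{|D_t|}{b_t}=\kappa\qquad\text{a.s.}
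\]
If \eqref{eq:mom} fails, every Gaussian coupling satisfies $\limsup_t|D_t|/b_t=\infty$ a.s.
\item Let $2<q<2/a$. If $\E|\eps|^q<\infty$, some Gaussian coupling satisfies $D_t=o(t^{1/q})$ a.s. Otherwise every Gaussian coupling satisfies $\limsup_t|D_t|/t^{1/q}=\infty$ a.s.
\item With no moment beyond the second, some Gaussian coupling satisfies $D_t=o(\sqrt{t\log\log t})$ a.s.
\end{enumerate}
\end{theorem}

In particular, with $q>2$ moments and in every dimension, \eqref{eq:old} improves to
\[
\bar x_t-x^*=\frac1t\sum_{j=1}^tZ_j+O\big(t^{\frac a2-1}\sqrt{\log t}\big)+o\big(t^{\frac1q-1}\big)\qquad\text{a.s.}
\]

\subsection{Proof Idea of Theorem \ref{thm:main}}

Let $\Delta_t=x_t-x^*$ and $T_t=\sum_{j=1}^t\Delta_j$. The recursion can be written as
\begin{equation}\label{eq:rec}
\Delta_t=(I-\eta_tH)\Delta_{t-1}+\eta_t(\eps_t+\zeta_t+r_t),
\end{equation}
where
\[
\eps_t=-G(x^*,\xi_t),\qquad \zeta_t=g(x_{t-1})-G(x_{t-1},\xi_t)-\eps_t,\qquad r_t=H\Delta_{t-1}-g(x_{t-1}).
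\]
The martingale differences $\zeta_t$ turn out to be negligible.

The remainders $r_t$ are not negligible. Their partial sums can be of order $t^{1-a(1+\lambda)/2}$, which produces the first term of \eqref{eq:old}. However, outside rare large excursions they are square-summable, because $a(1+\lambda)>1$. A square-summable drift can be imitated by an absolutely continuous change of the law of the noise, and the tail $\sigma$-field does not detect such a change. This gives a \emph{different} i.i.d.\ sequence $\tilde\eps_t$, with the same law as $\eps_t$, whose partial sums track those of $\eps_t+r_t$. We apply the strong invariance principle to $\tilde\eps_t$.

After a time change, it remains to couple an integrated Ornstein--Uhlenbeck process with a Brownian motion. Integrating a test function $F$ against the two processes gives Gaussian variables with standard deviations $\|\cK F\|_2$ and $\|\Sigma^\top F\|_2$. Comparing their extremes over translates of $F$ gives the lower bound. By duality, $\kappa$ also bounds the distance from any excursion of one process to an excursion of the other with no more energy. Excursions with slightly less energy are far more frequent, and this surplus lets us match all large excursions of both processes at once.

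\subsection{Rate Analysis}\label{sec:rate}

We first give bounds on the constant. Let $\Gamma=\int_0^\infty e^{-sH}Se^{-sH^\top}ds$.

\begin{proposition}[Size of the constant]\label{prop:kappa}
We have $0<\kappa\le\|H^{-1}\Gamma H^{-\top}\|^{1/2}$. If $d=1$, then $\kappa=\kappa_*S^{1/2}H^{-3/2}$ for a universal constant $\kappa_*\in(0.208,0.370)$.
\end{proposition}

For comparison, take a scalar linear problem with additive Gaussian noise and the obvious coupling $Z_j=H^{-1}\eps_j$. By Lemma \ref{lem:gauss}, its error is asymptotically a rescaled Ornstein--Uhlenbeck process, which gives the constant $1/\sqrt2\approx0.707$ in place of $\kappa_*$. So the obvious coupling is suboptimal even in the simplest model.

Although the nonlinearity does not appear in the rate, it does determine the admissible step sizes.

\begin{proposition}[Sharpness of the step-size condition]\label{prop:thr}
Let $0<\lambda<1$ and $1/2<a\le1/(1+\lambda)$. There is a scalar problem with Gaussian noise and $\eta_t=t^{-a}$ that satisfies Assumptions \ref{a:conv}--\ref{a:noise}, for which no Gaussian coupling has $D_t=o(\sqrt t)$ a.s.
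\end{proposition}

\begin{remark}
Theorem \ref{thm:main} is consistent with the bias lower bounds of \citet{llz26} and \citet{zx26}, which concern distributions at a fixed horizon. Our coupling depends on the entire trajectory, and its error bound takes effect after a random time whose tail may be heavy. We make no claim of improved Berry--Esseen or Prokhorov rates.
\end{remark}

\subsection{Optimal Approximation Rates}\label{sec:opt}

Theorem \ref{thm:main} immediately gives the best rates over the step-size exponent. They are the same for linear and smooth nonlinear problems.

\begin{corollary}[Linear and nonlinear SA]
Let Assumptions \ref{a:conv}--\ref{a:step} hold with $\lambda=1$, and let $\E|\eps|^q<\infty$.
\begin{enumerate}[(i)]
\item If $2<q<4$ and $1/2<a<2/q$, the average admits an error $e_t=o(t^{1/q-1})$. This is the optimal rate for an i.i.d.\ sample mean with $q$ moments.
\item If $q\ge4$, the optimal error has exact order $t^{a/2-1}\sqrt{\log t}$ for every $a\in(1/2,1)$. Its exponent decreases to $-3/4$ as $a\downarrow1/2$.
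\end{enumerate}
\end{corollary}

\section{Construction of Asymptotic Confidence Sequences}\label{sec:cs}

We now apply Theorem \ref{thm:main} to inference. The proofs are in Appendix \ref{app:cs}.

\subsection{A Strongly Consistent Variance Estimator}

Any strongly consistent estimator of $V$ can be used. Given a stochastic Jacobian $\bar H(x,\xi)$, one choice is the plug-in estimator $\hat V_t=\hat H_t^{-1}\hat S_t\hat H_t^{-\top}$ of \citet{chen20}, where
\[
\hat H_t=\frac1t\sum_{j=1}^t\bar H(x_{j-1},\xi_j),\qquad \hat S_t=\frac1t\sum_{j=1}^tG(x_{j-1},\xi_j)G(x_{j-1},\xi_j)^\top.
\]

\begin{proposition}\label{prop:plug}
Let Assumptions \ref{a:conv}--\ref{a:step} hold. Suppose that $\E\bar H(x^*,\xi)=H$ and that $\E\|\bar H(x,\xi)-\bar H(x^*,\xi)\|\le L_0|x-x^*|$ whenever $|x-x^*|\le\delta_0$. Then $\hat V_t\to V$ a.s.
\end{proposition}

\subsection{Coverage Guarantees}

Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\chi^2_{d+2}$. For monitoring that starts at time $m$, define
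\[
C_{m,t}=\big\{x:\ t\,(\bar x_t-x)^\top\hat V_t^{-1}(\bar x_t-x)\le c_\alpha+d\log(t/m)\big\},\qquad t\ge m.
\]

\begin{theorem}[Exact time-uniform coverage]\label{thm:cs}
Let Assumptions \ref{a:conv}--\ref{a:step} hold, and let $\hat V_t\to V$ a.s.
\begin{enumerate}[(i)]
\item If $\E|\eps|^q<\infty$ for some $q>2$, then
\[
\lim_{m\to\infty}\PB(\forall t\ge m\colon x^*\in C_{m,t})=1-\alpha.
\]
\item With no moment beyond the second, each of the three confidence sequences of \citet[Theorem 4.4]{xie24} has limiting time-uniform coverage equal to one.
\end{enumerate}
\end{theorem}

\section{Concluding Remarks}

Above the threshold $a=1/(1+\lambda)$, only two effects limit the almost-sure Gaussian approximation of averaged SA: large noise values, and smoothing by the recursion. Theorem \ref{thm:main} quantifies both exactly. It remains open to evaluate $\kappa_*$ in closed form and to extend the result to Markovian data.

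\appendix

\section{Proofs Related to the Almost-Sure Approximation}

The symbols $O$ and $o$ applied to random sequences are meant almost surely, while $c$ and $C$ denote deterministic positive constants. We enlarge the probability space without comment. Two couplings that share a marginal are joined by making them conditionally independent given that marginal.

For real $t>0$ let $\eta_t=\eta_0t^{-a}$ and $s(t)=\int_0^t\eta_u\,du$. Define $w$ by $w(s(t))=\eta_t^{-1/2}$, so that $w(s)$ is a constant multiple of $s^{a/(2-2a)}$. With a standard Brownian motion $B$ in $\R^d$ we associate a standard Brownian motion $\beta$ and an Ornstein--Uhlenbeck process $Y$ by
\begin{equation}\label{eq:ou}
\beta_{s(t)}=\int_0^t\eta_u^{1/2}dB_u,\qquad Y_s=\int_0^se^{-(s-u)H}S^{1/2}d\beta_u.
\end{equation}
Conversely, $\beta$ determines $B$ through $B_t=\int_0^{s(t)}w\,d\beta$.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

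Let $\phi_t$ denote $b_t$, $t^{1/q}$ or $\sqrt{t\log\log t}$ in parts (i), (ii) and (iii), respectively. By regular variation, the moment condition of part (i) or (ii) is equivalent to
\begin{equation}\label{eq:Mphi}
\sum_t\PB(|\eps|>K\phi_t)<\infty
\end{equation}
for one, and then for every, $K>0$. The proof rests on two lemmas, which are proved in Appendices \ref{app:rep} and \ref{app:fin}.

\begin{lemma}[Gaussian representation]\label{lem:rep}
In each part of Theorem \ref{thm:main}, under the corresponding moment condition, there is a standard Brownian motion $B$ such that
\[
T_t=\Sigma B_t-\eta_t^{-1/2}H^{-1}Y_{s(t)}+o(\phi_t).
\]
\end{lemma}

\begin{lemma}[Optimal coupling on a long interval]\label{lem:fin}
Let $\epsilon>0$. For every large integer $N$ there is a coupling of standard Brownian motions $\beta,\tilde\beta$ on $[0,N]$, with $\beta_N=\tilde\beta_N$, such that with probability at least $1-(\log N)^{-2}$,
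\[
\sup_{s\le N}\big|\Sigma(\beta_s-\tilde\beta_s)-H^{-1}Y_s\big|\le(\kappa+\epsilon)\sqrt{2\log N},\qquad
\int_0^N|\beta_s-\tilde\beta_s|\,ds\le\epsilon N\sqrt{\log N}.
\]
Here $Y$ is driven by $\beta$ as in \eqref{eq:ou}.
\end{lemma}

Since $Y_{s(t)}$ is centered Gaussian with bounded covariance, $\eta_t^{-1/2}Y_{s(t)}=O(b_t)$. Taking $Z_j=\Sigma(B_j-B_{j-1})$ in Lemma \ref{lem:rep} therefore proves part (iii) and the first claim of part (ii).

\paragraph{The error on the new time scale.}
Assume \eqref{eq:mom}. By inserting Brownian bridges, any Gaussian coupling can be written as $\sum_{j\le t}Z_j=\Sigma\tilde B_t$ for a standard Brownian motion $\tilde B$. Let $\tilde\beta$ be associated with $\tilde B$, and set
\[
X_s=\Sigma(\beta_s-\tilde\beta_s)-H^{-1}Y_s,\qquad R_s=w(s)X_s-\Sigma\int_0^sw'(u)(\beta_u-\tilde\beta_u)\,du.
\]
Integration by parts gives $R_{s(t)}=\Sigma(B_t-\tilde B_t)-\eta_t^{-1/2}H^{-1}Y_{s(t)}$. Hence $D_t=R_{s(t)}+o(b_t)$ by Lemma \ref{lem:rep}. The oscillation of $R_{s(\cdot)}$ on $[t,t+1]$ is $O(\sqrt{\log t})$, and $b_t\sim w(s(t))\sqrt{2\log s(t)}$. Therefore
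\begin{equation}\label{eq:transfer}
\limsup_{t\to\infty}\frac{|D_t|}{b_t}=\limsup_{s\to\infty}\frac{|R_s|}{w(s)\sqrt{2\log s}}.
\end{equation}

\paragraph{Lower bound.}
For every $k\in L^2(\R;\R^d)$, along the integers,
\begin{equation}\label{eq:ext}
\limsup_{n\to\infty}\frac{\big|\int_0^\infty k(u-n)^\top d\beta_u\big|}{\sqrt{2\log n}}=\|k\|_2\qquad\text{a.s.}
\end{equation}
Indeed, ``$\le$'' follows from the first Borel--Cantelli lemma. For compactly supported $k$, the integrals are independent along an arithmetic progression, and ``$\ge$'' follows from the second. The general case follows by splitting off a part of $k$ with small norm.

Let $F$ be admissible in \eqref{eq:kappa}. Since $Y_u\,du=\Sigma\,d\beta_u-H^{-1}dY_u$, for large $n$ we have
\[
J_n:=-\int F'(u-n)^\top X_u\,du=\int_0^\infty\cK F(u-n)^\top d\beta_u-\int_0^\infty\big(\Sigma^\top F(u-n)\big)^\top d\tilde\beta_u.
\]
Applying \eqref{eq:ext} to $\beta$ and $\tilde\beta$ separately gives
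\[
\limsup_n\frac{|J_n|}{\sqrt{2\log n}}\ge\big|\,\|\Sigma^\top F\|_2-\|\cK F\|_2\big|.
\]
For $u-n\in\supp F$ we have $w'(u)/w(n)=O(1/n)$ and $|\beta_u|+|\tilde\beta_u|+|Y_u|=o(n)$. Thus $R_u/w(n)=X_u+v_n+o(1)$ uniformly in such $u$, where $v_n$ does not depend on $u$. Since $\int F'=0$ and $\|F'\|_1\le1$,
\[
|J_n|\le\sup_{u\in n+\supp F}|R_u|/w(n)+o(1).
\]
Combining this with \eqref{eq:transfer} along a maximizing sequence of functions $F$ gives $\limsup_t|D_t|/b_t\ge\kappa$ a.s.

\paragraph{Attainment.}
Choose $\epsilon_n\downarrow0$ so slowly that Lemma \ref{lem:fin} holds with $(\epsilon,N)=(\epsilon_n,2^n)$ for all $n\ge n_0$. Use these couplings independently for the increments of $(\beta,\tilde\beta)$ on the intervals $[2^n,2^{n+1}]$, and let $\tilde\beta=\beta$ before time $2^{n_0}$. Both processes are standard Brownian motions, and they agree at the times $2^n$.

On $[2^n,2^{n+1}]$, the process $Y$ differs from its version restarted at zero by $e^{-(s-2^n)H}Y_{2^n}=O(\sqrt{\log n})$. The failure probabilities are summable, so $\limsup_s|X_s|/\sqrt{2\log s}\le\kappa$. On the same interval $w'\le C2^{-n}w(2^n)$, so
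\[
\int_{2^n}^{2^{n+1}}w'\,|\beta-\tilde\beta|=o\big(w(2^n)\sqrt n\big).
\]
Since $w(2^n)$ grows geometrically, the integral in $R_s$ is $o(w(s)\sqrt{\log s})$. By \eqref{eq:transfer}, the Gaussian coupling defined by $\tilde\beta$ attains $\kappa$.

\paragraph{Necessity of the moment conditions.}
Suppose that \eqref{eq:Mphi} fails. Then $\limsup_t|\eps_t|/\phi_t=\infty$ a.s. We have
\[
\eps_t=(\Delta_t-\Delta_{t-1})/\eta_t+g(x_{t-1})-\zeta_t,
\]
where $g(x_{t-1})\to0$ and, by Lemma \ref{lem:zeta}, $\zeta_t=o(t^{a/2})$. Hence $\limsup_t|\Delta_t|/(\eta_t\phi_t)=\infty$ a.s.

Fix $K$. The first time $\tau\ge m$ with $K\eta_\tau\phi_\tau\le|\Delta_\tau|\le\delta_0/2$ is a finite stopping time. Let $n_t=\lfloor c_0/\eta_t\rfloor$. Run the recursion for $n_\tau$ further steps, stopping if $|\Delta_j-\Delta_\tau|>|\Delta_\tau|/2$. Before stopping, $|g(x_j)|\le C|\Delta_\tau|$, so the total drift is at most $|\Delta_\tau|/4$ for a small $c_0$ that does not depend on $K$. The stopped martingale part has conditional second moment at most $C\eta_\tau$. By Doob's inequality, the conditional probability of stopping is at most $C/(K^2\eta_\tau\phi_\tau^2)$, which tends to zero uniformly as $m\to\infty$.

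Events whose probabilities tend to one occur infinitely often a.s. So for infinitely many $t$,
\[
|T_{t+n_t}-T_t|\ge n_t|\Delta_t|/2\ge c_0K\phi_t/4.
\]
For any Gaussian coupling, Borel--Cantelli gives $|\sum_{t<j\le t+n_t}Z_j|\le Cb_t\le C\phi_t$ for all large $t$, with $C$ independent of $K$. Since $\phi_{t+n_t}\sim\phi_t$, we get $2\limsup_t|D_t|/\phi_t\ge c_0K/4-C$. Letting $K\to\infty$ completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:kappa}}

For bounded Lipschitz $F$, integration by parts gives
\begin{equation}\label{eq:ibp}
\cK F=\Sigma^\top F+\cK(H^{-\top}F').
\end{equation}
Minkowski's inequality gives $\|\cK(H^{-\top}F')\|_2\le\|H^{-1}\Gamma H^{-\top}\|^{1/2}\|F'\|_1$, which is the upper bound. For an admissible $F\ne0$, the functions $F_h=F(\cdot/h)$ are admissible. They satisfy $\|\Sigma^\top F_h\|_2=c\sqrt h$ and $\|\cK F_h\|_2\le C\|F_h\|_1=O(h)$. Taking $h$ small shows that $\kappa>0$.

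For $d=1$, rescaling time reduces the claim to $H=S=1$. Then $|\widehat{\cK F}(\omega)|=|\hat F(\omega)|/\sqrt{1+\omega^2}$ and $|\hat F(\omega)|\le1/|\omega|$. By Plancherel's identity and the triangle inequality,
\[
\kappa_*^2\le\frac1{2\pi}\int\Big(1-\frac1{\sqrt{1+\omega^2}}\Big)^2\frac{d\omega}{\omega^2}=\frac2\pi-\frac12<0.370^2.
\]
Also, $\|F\|_2^2-\|\cK F\|_2^2=\frac12\iint e^{-|s-u|}\,dF(s)\,dF(u)$. Mollifying $F=\frac14(\one_{[0,1)}-\one_{[1,2)})$ therefore gives
\[
\kappa_*\ge\tfrac14\Big(\sqrt2-\sqrt{4e^{-1}-e^{-2}-1}\Big)>0.208.\tag*{\qed}
\]

\subsection{Proof of Proposition \ref{prop:thr}}

Let $x_0=0$, $\xi\sim N(0,1)$ and $G(x,\xi)=x-\frac12\min(|x|,|x|^{1+\lambda})-\xi$. Then $x^*=0$ and $H=S=1$. Since $xg(x)\ge x^2/2$ and $|g(x)|\le2|x|$, the Robbins--Siegmund convergence theorem gives $x_t\to0$.

Using \eqref{eq:rec}, write $x_t=y_t+y_t^+$, where $y$ is driven by $\xi_t$ and $y^+\ge0$ is driven by $r_t\ge0$. Correspondingly, write $T_t=T_t^0+T_t^+$. By Lemma \ref{lem:gauss}, $T_t^0/\sqrt t\Rightarrow N(0,1)$ and $\operatorname{Var}y_t\sim\eta_t/2$.

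Suppose that $D_t=o(\sqrt t)$. Then also $T_t/\sqrt t\Rightarrow N(0,1)$, so $\E[\arctan(T_t/\sqrt t)-\arctan(T_t^0/\sqrt t)]\to0$. The integrand is nonnegative, so by tightness $T_t^+/\sqrt t\to0$ in probability.

On the other hand, for $j\le t/2$ and large $t$, the coefficient of $r_j$ in $T_t^+$ is
\[
\eta_j\sum_{k=j}^t\prod_{i=j+1}^k(1-\eta_i)\ge1-\prod_{i=j+1}^{t+1}(1-\eta_i)\ge\frac12.
\]
Since $x_{j-1}\ge y_{j-1}$, the event $r_j\ge\frac12\eta_j^{(1+\lambda)/2}$ has probability bounded below for large $j$. So, with probability bounded below, it occurs for a fixed positive fraction of the indices $j\le t/2$. In that case $T_t^+\ge ct^{1-a(1+\lambda)/2}\ge c\sqrt t$, a contradiction.\qed

\section{Proofs Related to Confidence Sequences}\label{app:cs}

\subsection{Proof of Proposition \ref{prop:plug}}

We have $G(x_{j-1},\xi_j)=-\eps_j-\zeta_j+o(1)$. Lemma \ref{lem:zeta} and Kronecker's lemma give $t^{-1}\sum_{j\le t}|\zeta_j|^2\to0$. The strong law and the Cauchy--Schwarz inequality then give $\hat S_t\to S$. The same lemma shows that for every large $m$,
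\[
\sum_{t>m}t^{-1}\E\big[\|\bar H(x_{t-1},\xi_t)-\bar H(x^*,\xi_t)\|;\,\Omega_{m,t-1}\big]<\infty.
\]
Hence $\hat H_t\to H$ by Assumption \ref{a:conv}, Kronecker's lemma and the strong law.\qed

\subsection{Proof of Theorem \ref{thm:cs}}

For part (i) we may assume $q<2/a$, so that $T_t=\Sigma B_t+o(\sqrt t)$. Define
\[
N_m=\sup_{t\in[m,\infty)}\frac{|B_t|}{\sqrt{t(c_\alpha+d\log(t/m))}}.
\]
Let $\hat N_m$ be the same supremum over integers, with numerator $(T_t^\top\hat V_t^{-1}T_t)^{1/2}$. The coverage event is $\{\hat N_m\le1\}$. The denominator is at least $\sqrt{c_\alpha t}$, so $\hat N_m=(1+o(1))N_m+o(1)$. By scaling, $N_m$ has the law of $N_1$. Hence $\hat N_m\Rightarrow N_1$.

The process $M_s=s^{-d/2}\exp(|B_s|^2/(2s))$, $s\ge1$, is a positive continuous local martingale. It tends to zero by the law of the iterated logarithm. By Doob's maximal identity, $\sup_sM_s=M_1/U$, where $U$ is uniform on $(0,1)$ and independent of $B_1$. Thus
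\[
\sup_{s\ge1}\big(|B_s|^2/s-d\log s\big)=|B_1|^2-2\log U\sim\chi^2_{d+2}.
\]
It follows that $\PB(N_1\le1)=1-\alpha$. The supremum defining $N_1$ is attained, so also $\PB(N_1=1)=0$. This proves part (i).

For part (ii), Theorem \ref{thm:main}(iii) gives $\limsup_t|\hat V_t^{-1/2}T_t|/\sqrt{t\log\log t}=\sqrt2$ a.s. For large $t$, each of the three regions contains every $x$ with $|\hat V_t^{-1/2}(\bar x_t-x)|\le1.6\sqrt{t^{-1}\log\log t}$. So each of them contains $x^*$ from some finite time on.\qed

\section{Auxiliary Lemmas and Proofs}

\subsection{Proof of Lemma \ref{lem:rep}}\label{app:rep}

By Lyapunov's equation, there is an inner-product norm $|\cdot|_H$ in which $I-\eta H$ has operator norm at most $1-c\eta$ for small $\eta$. Call a positive sequence \emph{regular} if $\psi_{t-1}/\psi_t=1+O(1/t)$. For regular $\psi$ and $v_t\ge0$,
\begin{equation}\label{eq:chung}
v_t\le(1-c\eta_t)v_{t-1}+O(\eta_t\psi_t)\ \text{ for large }t\quad\Longrightarrow\quad v_t=O(\psi_t),
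\end{equation}
and the same holds with $o$ in both places. To see this, divide by $\psi_t$ and use $1/t=o(\eta_t)$ and $\sum_t\eta_t=\infty$.

The \emph{response} to an input $(u_t)$ is the solution of $y_t=(I-\eta_tH)y_{t-1}+\eta_tu_t$. We take $y_0=0$ unless stated otherwise. With $U_t=\sum_{j\le t}u_j$, summation by parts gives
\begin{equation}\label{eq:sum}
H\sum_{j=0}^{t-1}y_j=U_t-\frac{y_t}{\eta_t}+\frac{y_0}{\eta_1}+\sum_{j=1}^{t-1}\big(\eta_{j+1}^{-1}-\eta_j^{-1}\big)y_j.
\end{equation}
The next two lemmas hold for every $a\in(1/2,1)$.

\begin{lemma}[Stability]\label{lem:stab}
Let $\psi$ be regular, with $\psi_t/t^\gamma$ eventually increasing for some $\gamma>0$. If $U_t=o(\psi_t)$, then for any $y_0$ we have $y_t=o(\eta_t\psi_t)$ and $\sum_{j\le t}y_j=o(\psi_t)$.
\end{lemma}

\begin{proof}
The sequence $v_t=y_t-\eta_tU_t$ satisfies
\[
v_t=(I-\eta_tH)v_{t-1}+\big[(\eta_{t-1}-\eta_t)I-\eta_t\eta_{t-1}H\big]U_{t-1}.
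\]
The bracket is $O(\eta_t^2)$, so \eqref{eq:chung} gives the first claim. The second follows from \eqref{eq:sum} and $\sum_{j\le t}\psi_j/j=O(\psi_t)$.
\end{proof}

\begin{lemma}[Gaussian input]\label{lem:gauss}
The response to $S^{1/2}(B_t-B_{t-1})$ satisfies $y_t=\eta_t^{1/2}Y_{s(t)}+o(\eta_t^{1/2})$, both a.s.\ and in $L^2$. Moreover,
\[
\sum_{j\le t}y_j=\Sigma B_t-\eta_t^{-1/2}H^{-1}Y_{s(t)}+o(t^{a/2}).
\]
\end{lemma}

\begin{proof}
For real $t\ge1$, the process $\hat y_t=\eta_t^{1/2}Y_{s(t)}$ solves
\[
d\hat y_t=-\Big(\eta_tH+\frac a{2t}I\Big)\hat y_t\,dt+\eta_tS^{1/2}dB_t.
\]
In $L^2$ we have $\hat y_t=O(\eta_t^{1/2})$, and $\hat y_u-\hat y_{t-1}=O(\eta_t)$ for $u\in[t-1,t]$. Integrating over $[t-1,t]$ shows that $\hat y$ satisfies the recursion for $y$ up to an error of $L^2$ norm $O(\eta_t^2+\eta_t^{1/2}/t)$. By \eqref{eq:chung},
\[
\|y_t-\hat y_t\|_{L^2}=O\big(\eta_t^{1/2}(t^{-a/2}+t^{a-1})\big).
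\]
The difference is Gaussian, so Borel--Cantelli gives the first claim.

By Lemma \ref{lem:stab}, $\sum_{j\le t}y_j=o(t^{1/2+\epsilon})$ for every $\epsilon>0$. The weights in the last sum of \eqref{eq:sum} are $O(j^{a-1})$, and their differences are $O(j^{a-2})$. Summing by parts bounds that sum by $O(t^{a-1/2+\epsilon})$, which is $o(t^{a/2})$ for small $\epsilon$. The second claim follows.
\end{proof}

We now treat the inputs $\zeta_t$ and $r_t$. Fix a sufficiently small $\delta_1\le\delta_0$, and let
\[
\Omega_{m,t}=\{|\Delta_j|\le\delta_1\text{ for all }m\le j\le t\}.
\]

\begin{lemma}[State-dependent noise]\label{lem:zeta}
For every large $m$, $\E[|\Delta_t|^2;\Omega_{m,t}]=O(\eta_t)$. Almost surely, $\sum_tt^{-a}|\zeta_t|^2<\infty$ and $\sum_{j\le t}\zeta_j=o(t^{a/2})$.
\end{lemma}

\begin{proof}
On $\Omega_{m,t-1}$ we have $|r_t|_H\le(c/2)|\Delta_{t-1}|_H$, and $\eps_t+\zeta_t$ is conditionally centered with bounded conditional variance. Hence $v_t=\E[|\Delta_t|_H^2;\Omega_{m,t}]$ satisfies $v_t\le(1-c\eta_t/2)v_{t-1}+C\eta_t^2$, and \eqref{eq:chung} gives the first claim.

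By Assumption \ref{a:noise} and Jensen's inequality, $\E[|\zeta_t|^2;\Omega_{m,t-1}]=O(t^{-a\lambda})$. Since $a(1+\lambda)>1$, the martingale $\sum_{t>m}t^{-a/2}\zeta_t\one_{\Omega_{m,t-1}}$ is bounded in $L^2$. By Assumption \ref{a:conv}, almost surely all the indicators equal one for some $m$. The remaining claims follow, the last by Kronecker's lemma.
\end{proof}

\begin{lemma}[Splitting the remainder]\label{lem:split}
In the setting of Lemma \ref{lem:rep}, there are $\cF_{t-1}$-measurable vectors $h_t$ and deterministic numbers $\rho_t$ such that
\[
|h_t|\le\rho_t,\qquad\sum_t\rho_t^2<\infty,\qquad\sum_{j\le t}|r_j-h_j|=o(\phi_t).
\]
\end{lemma}

\begin{proof}
Let $h_t=r_t\one\{|\Delta_{t-1}|\le\min(\delta_0,\sqrt{\eta_t}\log^2t)\}$ and $\rho_t=L_0(\sqrt{\eta_t}\log^2t)^{1+\lambda}$. Only the third property needs proof. We use $\E|\eps|^q<\infty$, where $q$ is slightly below $2/a$ in part (i) and $q=2$ in part (iii).

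Let $\eps_t^{(1)}$ be $\eps_t\one\{|\eps_t|\le\eta_t^{-1/2}\}$ minus its mean, and let $\eps_t^{(2)}=\eps_t-\eps_t^{(1)}$. Write $\Delta=\Delta^{(1)}+\dots+\Delta^{(4)}$ as the sum of the responses to $\eps^{(1)}$, $\eps^{(2)}$, $\zeta$ and $r$, with $\Delta^{(3)}_0=\Delta_0$.

The vector $\Delta_t^{(1)}$ is a sum of independent centered terms whose total variance is $O(\eta_t)$ by \eqref{eq:chung}. Each term is bounded by $C\sqrt{\eta_t}$, because $(1-c\eta_i)\sqrt{\eta_{i-1}}\le\sqrt{\eta_i}$ for large $i$. Bernstein's inequality and Borel--Cantelli give $\Delta_t^{(1)}=O(\sqrt{\eta_t}\log t)$. Next, $\E|\eps_t^{(2)}|^2\le C\eta_t^{q/2-1}$, so $\E|\Delta_t^{(2)}|^2=O(\eta_t^{q/2})$ by \eqref{eq:chung}. Lemmas \ref{lem:stab} and \ref{lem:zeta} give $\Delta_t^{(3)}=o(\sqrt{\eta_t})$.

Since $r_t=o(|\Delta_{t-1}|)$, almost surely for large $t$,
\[
|\Delta_t^{(4)}|_H\le(1-c\eta_t/2)|\Delta_{t-1}^{(4)}|_H+\eta_t\big(|\Delta_{t-1}^{(2)}|+\sqrt{\eta_t}\log t\big).
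\]
Define $\Xi_0=0$ and $\Xi_t=(1-c\eta_t/2)_+\Xi_{t-1}+\eta_t|\Delta_{t-1}^{(2)}|$. Apply \eqref{eq:chung} to $\|\Xi_t\|_{L^2}$, and pathwise to $(|\Delta_t^{(4)}|_H-\Xi_t)_+$. With $\Theta_t=|\Delta_t^{(2)}|+C\Xi_t$, we obtain
\[
|\Delta_t|\le\Theta_t+O(\sqrt{\eta_t}\log t),\qquad\E\Theta_t^2=O(\eta_t^{q/2}).
\]
For large $t$, $r_t\ne h_t$ therefore implies $\sqrt{\eta_t}\le|\Delta_{t-1}|\le2\Theta_{t-1}$. Thus, eventually,
\[
|r_t-h_t|\le4L_0\,\eta_t^{(\lambda-1)/2}\Theta_{t-1}^2.
\]
The right side has expectation $O(t^{-a(q+\lambda-1)/2})$. By Kronecker's lemma, it suffices to show that $\sum_tt^{-a(q+\lambda-1)/2}/\phi_t<\infty$. In parts (ii) and (iii), this holds because
\[
\frac{a(1+\lambda)}2+\frac{a(q-2)}2+\frac1q>\frac q4+\frac1q\ge1.
\]
In part (i), it holds because $a(q+\lambda-1)/2+a/2\to1+a\lambda/2$ as $q\uparrow2/a$.
\end{proof}

\begin{lemma}[Absorbing a square-summable drift]\label{lem:absorb}
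Let $h_t$ be $\cF_{t-1}$-measurable with $|h_t|\le\rho_t$, where $\rho$ is deterministic and square-summable. There are i.i.d.\ copies $\tilde\eps_t$ of $\eps$ such that
\[
\sum_{j\le t}(\eps_j+h_j-\tilde\eps_j)=o(t^\gamma)\qquad\text{for every }\gamma>1/4.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the law of $\eps$. Choose a ball $E$ so large that $\nu(\cdot\mid E)$ has a nonsingular covariance $S_E$, and let $m_E$ be its mean. The bounded function
\[
\psi(y)=\nu(E)^{-1}S_E^{-1}(y-m_E)\one_E(y)
\]
satisfies $\int\psi\,d\nu=0$ and $\int y\psi(y)^\top d\nu=I$. So for small $h$, $\nu_h=(1+h^\top\psi)\nu$ is a probability measure with mean $h$. After setting finitely many $h_t$ to zero, we may assume that all $\rho_t$ are small.

Using fresh randomness at each step, set $\eps_t'=\eps_t$ with probability $\min\{1,1+h_t^\top\psi(\eps_t)\}$. Otherwise draw $\eps_t'$ from the normalization of $(h_t^\top\psi)_+\nu$. Given the enlarged past, $\eps_t'$ has law $\nu_{h_t}$. It differs from $\eps_t$ with conditional probability at most $C\rho_t$, and in that case both lie in $E$. Hence the $\eps_t'-\eps_t-h_t$ are martingale differences with variance at most $C\rho_t$. For $\gamma>1/4$, the Cauchy--Schwarz inequality gives $\sum_t\rho_tt^{-2\gamma}<\infty$. By martingale convergence and Kronecker's lemma,
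\[
\sum_{j\le t}(\eps_j+h_j-\eps_j')=o(t^\gamma).
\]

Since $h\mapsto\nu_h$ is affine, the law of $\eps_t'$ given $\eps_1',\dots,\eps_{t-1}'$ is $\nu_{\bar h_t}$, where $\bar h_t$ is a function of those variables with $|\bar h_t|\le\rho_t$. So $(\eps_1',\dots,\eps_t')$ has density $\prod_{j\le t}(1+\bar h_j^\top\psi(y_j))$ with respect to $\nu^{\otimes t}$. Under $\nu^{\otimes\mathbb N}$, these densities form a martingale with second moments at most $\prod_j(1+C\rho_j^2)<\infty$. The law of $(\eps_t')$ is therefore absolutely continuous with respect to $\nu^{\otimes\mathbb N}$. By Kolmogorov's zero--one law, the two laws agree on the tail $\sigma$-field. Lemma \ref{lem:gold} now gives i.i.d.\ $\tilde\eps_t\sim\nu$ with $\tilde\eps_t=\eps_t'$ for all large $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Since $a/2>1/4$, Lemmas \ref{lem:zeta}--\ref{lem:absorb} give
\[
\sum_{j\le t}(\eps_j+\zeta_j+r_j)=\sum_{j\le t}\tilde\eps_j+o(\phi_t).
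\]
By Lemma \ref{lem:kmt}, the right side equals $S^{1/2}B_t+o(\phi_t)$ for a standard Brownian motion $B$. Apply Lemma \ref{lem:stab} to the difference between $\Delta$ and the response to $S^{1/2}(B_t-B_{t-1})$, and then apply Lemma \ref{lem:gauss}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fin}}\label{app:fin}

We first pass to sequences. Fix an integer $L\ge1$, and define
\[
\Lambda(u)=L^{-1}(1-|u|/L)_+,\qquad\chi_j=\sqrt L\,\one_{[j/L,(j+1)/L)},\qquad\psi_j=\chi_j-\Lambda*\chi_j.
\]
Each $\psi_j$ has compact support and integral zero. The $\chi_j$ are orthonormal and $0\le\hat\Lambda\le1$, so $\Psi z=\sum_j\psi_jz_j$ is a contraction from $\ell^2(\Z;\R^d)$ to $L^2$.

Write $Pf=(\int\chi_jf)_{j\in\Z}$. Then $|Pf|$ is the $L^2$ norm of the projection of $f$ onto step functions. On each step, $f$ differs from its average by at most its variation there. Hence
\begin{equation}\label{eq:step}
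0\le\|f\|_2-|Pf|\le L^{-1/2}\,\mathrm{TV}(f),
\end{equation}
where $\mathrm{TV}$ denotes total variation. Finally, set
\[
\sB z(s)=\Sigma\int_{-\infty}^s\Psi z(u)\,du,\qquad
\sA z(s)=\sB z(s)-H^{-1}\int_{-\infty}^se^{-(s-u)H}S^{1/2}\Psi z(u)\,du.
\]
Both operators have the form $z\mapsto\sum_jM(\cdot-j/L)z_j$, with a continuous and exponentially decaying matrix kernel $M$.

\begin{lemma}[Matching excursions]\label{lem:haus}
There is $C=C(H,S)$ such that the following holds with $\kappa_L=\kappa+CL^{-1/8}$. For every $z\in\ell^2$ there is $\tilde z$ with $|\tilde z|\le|z|$ and $\|\sA z-\sB\tilde z\|_\infty\le\kappa_L|z|$. The same is true with $\sA$ and $\sB$ exchanged.
\end{lemma}

\begin{proof}
The images of the unit ball under $\sA$ and $\sB$ are convex and weak-$*$ compact in $L^\infty$. By separation, it suffices to prove that $\big||\sA^*m|-|\sB^*m|\big|\le\kappa_L$ for every continuous, compactly supported $m$ with $\|m\|_1\le1$.

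Let $F_0(u)=\int_u^\infty m$ and $F=F_0-\Lambda*F_0$. Then $F$ is Lipschitz with compact support, and
\[
\|F\|_\infty\le2,\qquad\|F'\|_1\le2,\qquad|F'|\le|m|+1/L.
\]
By Fubini's theorem and \eqref{eq:ibp}, $\sB^*m=P(\Sigma^\top F)$ and $\sA^*m=P(\cK F)$. In view of \eqref{eq:step}, it remains to show that
\begin{equation}\label{eq:goal}
\big|\,\|\cK F\|_2-\|\Sigma^\top F\|_2\big|\le\kappa+CL^{-1/8}.
\end{equation}

On Lipschitz functions with compact support, consider the symmetric form
\[
Q(f_1,f_2)=\langle\cK f_1,\cK f_2\rangle-\langle\Sigma^\top f_1,\Sigma^\top f_2\rangle.
\]
By \eqref{eq:ibp} and integration by parts,
\[
Q(f_1,f_2)=\langle\cK f_1,\cK(H^{-\top}f_2')\rangle-\langle\cK(H^{-\top}f_1),\Sigma^\top f_2'\rangle,
\]
so $|Q(f_1,f_2)|\le C\|f_1\|_\infty\|f_2'\|_1$. In particular, the left side of \eqref{eq:goal} is at most $C/\|F\|_2$. Since $\kappa>0$, we may assume that $\|F\|_2\le C_1$ for a constant $C_1=C_1(H,S)$.

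Let $\tau=L^{-1/4}$ and $F_1=(1-\tau/|F|)_+F$. Then $\|F-F_1\|_\infty\le\tau$ and $|F_1'|\le|F'|\one\{|F|>\tau\}$ a.e. The set $\{|F|>\tau\}$ has measure at most $C_1^2/\tau^2$. Consequently,
\[
\|F_1'\|_1\le1+C_1^2L^{-1/2},\qquad|Q(F,F)-Q(F_1,F_1)|=|Q(F-F_1,F+F_1)|\le C\tau.
\]
Put $Q_1=Q(F_1,F_1)$, $v=\|\Sigma^\top F\|_2^2$ and $v_1=\|\Sigma^\top F_1\|_2^2$. We have $v\ge v_1$, and $y\mapsto|\sqrt{y+Q_1}-\sqrt y|$ is nonincreasing on $[v_1,\infty)$. Therefore
\[
\big|\sqrt{v+Q(F,F)}-\sqrt v\big|\le C\sqrt\tau+\big|\sqrt{v_1+Q_1}-\sqrt{v_1}\big|\le C\sqrt\tau+\kappa\|F_1'\|_1,
\]
which gives \eqref{eq:goal}.
\end{proof}

The next lemma turns this deterministic matching into a coupling. It is proved in Appendix \ref{app:sparse}.

\begin{lemma}[From matching to coupling]\label{lem:sparse}
Fix $L$ and $\epsilon>0$. There is $c>0$ such that, for any set of $n$ consecutive indices with $n$ large, two standard Gaussian vectors $z,\tilde z\in(\R^d)^n$ on these indices, extended by zero, can be coupled so that
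\[
\PB\Big(\|\sA z-\sB\tilde z\|_\infty>(\kappa_L+\epsilon)\sqrt{2\log n}\Big)\le n^{-c}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:fin}]
Let $\mathcal J$ be the set of $j$ with $\supp\psi_j\subset[0,N]$. Its size $n$ satisfies $n\sim LN$. Since $\Psi$ is a contraction, $(\int\psi_j\,d\beta)_{j\in\mathcal J}$ has covariance at most the identity. Add an independent centered Gaussian vector to make it a standard Gaussian vector $z$. Then $\E[\beta_s\mid z]=\int_0^s\Psi z$, so $\beta_s^\circ=\beta_s-\int_0^s\Psi z$ is independent of $z$.

Draw $\tilde z$ given $z$ as in Lemma \ref{lem:sparse}, independently of $\beta^\circ$, and put $\tilde\beta_s=\beta_s^\circ+\int_0^s\Psi\tilde z$. This is a standard Brownian motion, and $\tilde\beta_N=\beta_N$. The primitives of the $\psi_j$ have compact support, so
\[
\int_0^N|\beta-\tilde\beta|\le C_L\sum_{j\in\mathcal J}(|z_j|+|\tilde z_j|).
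\]
By Chebyshev's inequality, this is at most $C_L'N$ with probability $1-O(1/N)$. This proves the second bound.

For the first bound, let $Y^\circ=Y-\E[Y\mid z]$. Then
\begin{equation}\label{eq:dec}
\Sigma(\beta_s-\tilde\beta_s)-H^{-1}Y_s=\sA z(s)-\sB\tilde z(s)-H^{-1}Y_s^\circ.
\end{equation}
For a unit vector $y$, let $k_s(u)=S^{1/2}e^{-(s-u)H^\top}y\,\one\{u\le s\}$ for $u\in\R$. We have
\[
\operatorname{Var}(y^\top Y_s^\circ)\le\|k_s\|_2^2-|P(k_s-\Lambda*k_s)|^2+\sum_{j\notin\mathcal J}\Big|\int\psi_jk_s\Big|^2.
\]
By \eqref{eq:step} and $\|\Lambda*k_s\|_2\le\|\Lambda\|_2\|k_s\|_1$, the difference of the first two terms is at most $CL^{-1/2}$, with $C$ independent of $L$. The last sum is at most $L^{-1/2}$ once the distance from $s$ to $\{0,N\}$ exceeds a constant depending on $L$.

Conditioning does not increase Gaussian variances, so $\E|Y_s^\circ|^2\le C$ and $\E|Y_s^\circ-Y_u^\circ|^2\le C|s-u|$ throughout. On a unit interval where $\E|Y_s^\circ|^2\le v$, Dudley's bound and the Borell--TIS inequality give
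\[
\PB\big(\sup|Y^\circ|>C+x\big)\le e^{-x^2/(2v)}.
\]
Take $x=\epsilon\sqrt{\log N}$ and $L$ large. Each interior unit interval then has failure probability at most $N^{-2}$. Each of the boundedly many others has failure probability at most $N^{-c}$. Together with Lemma \ref{lem:sparse}, this bounds \eqref{eq:dec} by $(\kappa_L+C\epsilon)\sqrt{2\log N}$ outside an event of probability $O(N^{-c})$. Taking $L$ large enough that $\kappa_L\le\kappa+\epsilon$ and renaming $\epsilon$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sparse}}\label{app:sparse}

By translation, we may take the indices to be $1,\dots,n$. Let $\varrho=\sqrt{2\log n}$. Truncating the two kernels changes $\sA$ and $\sB$ arbitrarily little as operators from $\ell^\infty$ to $L^\infty$. Under any coupling, all $|z_j|$ and $|\tilde z_j|$ are at most $2\varrho$ with probability $1-O(n^{-c})$. At the cost of an arbitrarily small increase in $\kappa_L$, we may therefore assume that the kernels have compact support. There is then an integer $R_0\ge1$ such that any two sites affecting the same point $s$, through either operator, are at distance at most $R_0$.

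\paragraph{Step 1: Rounding.}
Fix $\delta\in(0,1/2]$. Round each coordinate of $z_j/\varrho$ toward zero to a multiple of $\delta$, and call the result $u_j\in\delta\Z^d$. Gaussian tail bounds give
\begin{equation}\label{eq:tails}
\PB(u_j\ne0)=O(n^{-\delta^2}),\qquad\PB(u_j=y)\le n^{-|y|^2},\qquad\PB(u_j=y)=n^{-|y|^2+o(1)},
\end{equation}
the last for each fixed $y$. Any coupling of two rounded sequences lifts to a coupling of $z$ and $\tilde z$, with an additional error of at most $C\delta\varrho$. Since $\delta$ is arbitrary, it suffices to couple $u$ with a copy $\tilde u$ so that $\|\sA u-\sB\tilde u\|_\infty\le\kappa_L+C\delta$ with probability $1-O(n^{-c})$, where $C$ does not depend on $\delta$. We construct i.i.d.\ sequences on all of $\Z$ and restrict them at the end.

\paragraph{Step 2: Partners.}
Let $R=R_0\lceil2/\delta^2\rceil$. We claim that every nonzero configuration $v\in(\delta\Z^d)^\Z$ with $|v|^2\le1+\delta$ has two partner configurations $f_1(v)$ and $f_2(v)$, supported within distance $R$ of $\supp v$, such that
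\begin{equation}\label{eq:partner}
|f_i(v)|^2\le|v|^2-\delta^2,\qquad\max\big\{\|\sA v-\sB f_1(v)\|_\infty,\ \|\sA f_2(v)-\sB v\|_\infty\big\}\le\kappa_L+C\delta.
\end{equation}
Take the sequence given by Lemma \ref{lem:haus}, multiply it by $1-\delta$, and round toward zero. The result $v'$ has $|v'|<|v|$. Squared norms of configurations are multiples of $\delta^2$, so $v'$ satisfies the required bounds. It has at most $2/\delta^2$ nonzero sites.

Connect two sites of $\supp v\cup\supp v'$ if their distance is at most $R_0$, and erase the components that miss $\supp v$. The nonzero sites affecting a given point lie in one component, so the error at each point is unchanged or becomes zero. What remains of $v'$ lies within distance $R$ of $\supp v$.

\paragraph{Step 3: Random cuts.}
We cut $\Z$ into conditionally independent segments. A graded penalty keeps nonzero sites away from the cuts, which leaves room for the partners.

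Let $\theta=\delta^2/(4R)$ and $M=\lceil2/\theta\rceil$. Call the points $\gamma\in2M\Z+\frac12$ \emph{gates}. With the convention $\max\emptyset=0$, put
\[
\pi_\gamma^\pm(v)=\max\big\{(2-\theta|j-\gamma|)_+:\ v_j\ne0,\ \pm(j-\gamma)>0\big\}.
\]
Each penalty depends only on the $M$ nearest sites on its side of $\gamma$, and all these blocks of sites are disjoint. Given $u$, cut at each gate independently with probability $\frac12n^{-\pi_\gamma^+(u)-\pi_\gamma^-(u)}$. Unconditionally, the cuts are i.i.d.\ with probability tending to $1/2$.

Condition on the set of cuts. At a cut gate the likelihood factorizes over the two sides. At an uncut gate it is proportional to $2-n^{-\pi_\gamma^+-\pi_\gamma^-}$, which lies in $[1,2]$ and equals $1$ when the two adjacent blocks vanish. So the restrictions of $u$ to the segments between consecutive cuts are conditionally independent. On the segment $J$ between cuts $\gamma<\gamma'$, the conditional law $p(v)$ is proportional to
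\[
W(v)=\PB(u|_J=v)\,n^{-\pi_\gamma^+(v)-\pi_{\gamma'}^-(v)}\,\omega(v),\qquad\text{where }1\le\omega(v)\le2^{\#\supp v}.
\]

Define the cost $\mathcal I(v)=|v|^2+\pi_\gamma^+(v)+\pi_{\gamma'}^-(v)$. Call a configuration on $J$ \emph{light} if $\mathcal I(v)\le1+\delta$, and call $J$ \emph{short} if $\#J\le(\log n)^2$. The support of a light configuration is at distance at least $1/(2\theta)>R$ from both cuts. So the partners of a nonzero light $v$ are supported in $J$, and
\[
\mathcal I(f_i(v))\le\mathcal I(v)-\delta^2+2\theta R=\mathcal I(v)-\delta^2/2.
\]
In particular, they are light. A short segment has $n^{o(1)}$ light configurations. By \eqref{eq:tails}, $W(v)=n^{-\mathcal I(v)+o(1)}$ uniformly over these configurations and over short segments. Hence, for large $n$, every light $y$ and $i=1,2$,
\begin{equation}\label{eq:surplus}
\sum_{v:\,f_i(v)=y}p(v)\le n^{-\delta^2/2+o(1)}p(y)\le p(y).
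\end{equation}
Here and in Step 4, sums run over nonzero light configurations.

\paragraph{Step 4: Exact coupling on a segment.}
Let $J$ be short. For nonzero light $v$, define recursively in decreasing order of cost
\[
\mu_1(v)=p(v)-\sum_{y:\,f_2(y)=v}\mu_2(y),\qquad\mu_2(v)=p(v)-\sum_{y:\,f_1(y)=v}\mu_1(y).
\]
By induction and \eqref{eq:surplus}, $0\le\mu_i\le p$. Put mass $\mu_1(v)$ on the pair $(v,f_1(v))$ and mass $\mu_2(v)$ on the pair $(f_2(v),v)$. For each $v$ that is not light, put mass $p(v)$ on $(v,v)$.

Both marginals now equal $p$ away from the zero configuration. Their masses at zero are equal, because their total masses are equal, and they are at most $p(0)$ by \eqref{eq:surplus}. Put the remaining mass on $(0,0)$. This is a coupling of $p$ with itself. Whenever its first component $v$ is light, so is its second component $\tilde v$, and $\|\sA v-\sB\tilde v\|_\infty\le\kappa_L+C\delta$ by \eqref{eq:partner}.

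Use these couplings independently on the short segments, and set $\tilde u=u$ on the others. Given the cuts, $\tilde u$ has the same law as $u$. So $\tilde u$ is an i.i.d.\ sequence with the required law.

\paragraph{Step 5: Failure probability.}
The gaps between cuts are geometric. So, with probability $1-O(1/n)$, every segment meeting $[1,n]$ is short. Choose $\vartheta<1$ with $\vartheta(1+\delta)>1$. A configuration that is not light satisfies $1\le n^{\vartheta(\mathcal I(v)-1-\delta)}$. On a short segment, \eqref{eq:tails} therefore gives, for large $n$,
\[
\sum_{v\text{ not light}}W(v)\le n^{-\vartheta(1+\delta)}\Big(1+2\sum_{y\in\delta\Z^d\setminus\{0\}}n^{-(1-\vartheta)|y|^2}\Big)^{\#J}\le2n^{-\vartheta(1+\delta)},
\]
while $\sum_vW(v)\ge W(0)\ge1/2$. At most $n$ segments meet $[1,n]$, so with probability $1-O(n^{-c})$ all of them are short and carry light configurations. With probability $1-O(n^{-\delta^2})$, both $u$ and $\tilde u$ also vanish at the $R_0$ sites on either side of $[1,n]$.

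On these events, restrict both sequences to $[1,n]$. At a point $s$ that is affected by no site of $[1,n]$, the error is zero. At any other point, the restriction changes nothing. The nonzero sites affecting such a point lie in a single segment, because light configurations stay at distance more than $R\ge R_0$ from the cuts. The error there is thus at most $\kappa_L+C\delta$, as required.\qed

\subsection{Other Lemmas}

\begin{lemma}[{\citealp{gol79}; see also \citealp[Chapter 4]{tho00}}]\label{lem:gold}
If two probability measures on $(\R^d)^{\mathbb N}$ agree on the tail $\sigma$-field, they have a coupling under which the two sequences almost surely coincide from some finite index on.
\end{lemma}

\begin{lemma}[\citealp{gz10}]\label{lem:gz}
Let $X$ be a centered vector in $\R^d$ with nonsingular covariance and $\E|X|^4<\infty$. For each $n$, i.i.d.\ copies $X_1,\dots,X_n$ can be coupled with i.i.d.\ centered Gaussian vectors $X_1',\dots,X_n'$ of the same covariance so that
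\[
\E\max_{k\le n}\Big|\sum_{j\le k}(X_j-X_j')\Big|^4\le Cn\,\E|X|^4.
\]
The constant depends only on $d$ and on an upper bound for the condition number of the covariance.
\end{lemma}

\begin{lemma}[Strong invariance principle]\label{lem:kmt}
In each part of Theorem \ref{thm:main}, under the corresponding moment condition, i.i.d.\ copies $\tilde\eps_j$ of $\eps$ can be coupled with a standard Brownian motion so that $\sum_{j\le t}\tilde\eps_j=S^{1/2}B_t+o(\phi_t)$.
\end{lemma}

\begin{proof}
For $\phi_t=\sqrt{t\log\log t}$, this is the multivariate form of Strassen's theorem \citep{ein87}. The other two cases are also classical, and we recall how they follow from Lemma \ref{lem:gz}.

Let $\ell_n=\phi_{2^n}$. Condition \eqref{eq:Mphi} gives $\sum_n2^n\PB(|\eps|>\ell_n)<\infty$. The sequence $\phi$ is regularly varying with index in $(1/4,1/2)$, so splitting $|\eps|$ at the levels $\ell_k$ gives
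\[
\sum_n2^n\ell_n^{-4}\,\E\big[|\eps|^4;|\eps|\le\ell_n\big]<\infty,\qquad\E\big[|\eps|^2;|\eps|>\ell_n\big]=o(2^{-n}\ell_n^2).
\]
On the block $(2^n,2^{n+1}]$, truncate the variables at $\ell_n$ and center them. Almost surely, truncation changes only finitely many variables. Centering changes the partial sums within the block by $o(\ell_n)$, and the new covariance is $S_n=S+o(2^{-n}\ell_n^2)$.

Apply Lemma \ref{lem:gz} independently on all late blocks. By Markov's inequality and Borel--Cantelli, the error on block $n$ is $o(\ell_n)$. Multiplying the Gaussian vectors by $S^{1/2}S_n^{-1/2}$ adds an error $o(2^{-n}\ell_n^2\sqrt{n2^n})=o(\ell_n)$. Since $\ell_n$ grows geometrically, summing over the blocks proves the claim.
\end{proof}

\end{document}
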